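# Iterated Intersection of Repairs for Existential Rules with Closed Predicates

Claude

*Autonomous unpublished manuscript*

## Abstract

*Consistent query answering* extracts reliable answers from a database that violates its constraints by reasoning over its *repairs*. The IAR semantics evaluates queries on the intersection of the repairs. When the constraints are existential rules and the predicates are *closed*, so that repairs can only delete tuples, this intersection may itself violate the constraints. We study the consistent database reached by repairing and intersecting until nothing changes, and the data complexity of evaluating Boolean unions of conjunctive queries with inequalities on it.

Iterating can make the problem easier. For denials together with acyclic inclusion dependencies, the first intersection can be coNP-hard to query, while the second is always consistent and first-order definable. If the inclusion dependencies may be cyclic, the problem falls from $\Pi^p_2$-complete into $\Theta^p_2$. Iterating can also make the problem harder. It is $\Theta^p_2$-complete for acyclic rules, $\Theta^p_3$-complete for rules that are both guarded and sticky, and $\Delta^p_3$-complete for guarded, for sticky and for arbitrary rules. A syntactic parameter, the alternation depth, locates the boundary between these two behaviours.

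## 1. Introduction

*Consistent query answering* (Arenas, Bertossi, & Chomicki, 1999) gives a meaning to queries over inconsistent data by means of *repairs*. With closed predicates, a repair is a maximal subset of the database that satisfies the constraints. A query is *AR-entailed* if it holds in all repairs, and *IAR-entailed* if it holds in their intersection.

One attraction of IAR is that it describes a single cleaned database, which can be stored and queried in the ordinary way. Under the open-world assumption this database is consistent, because consistency passes to subsets. With closed predicates it need not be.

**Example 1.** In a company, every employee works in a listed department, every manager is a staff member, and a department has at most one manager:

$$
\begin{aligned}
&\mathit{Emp}(e,d)\to\exists m\,\mathit{Dept}(d,m),\qquad \mathit{Dept}(d,m)\to \mathit{Staff}(m),\\
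&\mathit{Dept}(d,m)\wedge \mathit{Dept}(d,m')\wedge m\ne m'\to\bot .
\end{aligned}
$$

The database consists of $\mathit{Staff}(\mathsf{bob})$, $\mathit{Staff}(\mathsf{eve})$ and

$$
\begin{aligned}
&\mathit{Emp}(\mathsf{ann},\mathsf{sales}),\quad \mathit{Dept}(\mathsf{sales},\mathsf{bob}),\quad \mathit{Dept}(\mathsf{sales},\mathsf{eve}),\\
&\mathit{Emp}(\mathsf{tom},\mathsf{lab}),\quad \mathit{Dept}(\mathsf{lab},\mathsf{bob}),\quad \mathit{Dept}(\mathsf{lab},\mathsf{joe}).
\end{aligned}
$$

There are two repairs. Each drops $\mathit{Dept}(\mathsf{lab},\mathsf{joe})$ and one manager of the sales department. Their intersection keeps Ann but loses her department, so a system that enforces the constraints would reject it. Repairing the intersection removes Ann and gives a consistent database. ▽

We ask what happens when the intersection is repaired and intersected again, until the result is consistent. How many rounds does this take, and how hard is it to query the limit? We call the resulting semantics $\mathrm{IAR}^\infty$. It is a sound approximation of both IAR and AR.

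Our answer uses the *alternation depth* of a set of rules, which counts alternations between non-linear and non-full rules along the dependency graph. All complexity statements concern data complexity. Hardness for a class means hardness for some fixed rule set in the class and some fixed query.

- **Rounds.** At finite depth $d$, the limit is reached within $\lfloor d/2\rfloor+1$ rounds, and this bound is tight. A constant number of rounds also suffices for each set that is both guarded and sticky, whatever its depth.
- **Depth at most two.** This class contains all combinations of linear rules and denials, hence all sets of functional and inclusion dependencies. The limit is the greatest consistent database contained in all repairs. For acyclic sets it is first-order (FO) definable, although IAR-entailment is coNP-complete. Without acyclicity, the complexity falls from $\Pi^p_2$ to $\Theta^p_2$.
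- **Greater depth.** From depth three on, the complexity rises. It is $\Theta^p_2$-complete for acyclic sets, $\Theta^p_3$-complete for sets of finite depth and for guarded+sticky sets, and $\Delta^p_3$-complete in general.

Tables 1 and 2 collect the results. The $\Theta^p_2$ bound at depth two is shown to be tight only under randomized reductions.

Our starting point is the work of Marconi and Rosati (2024), who classify AR- and IAR-entailment with closed predicates for all combinations of acyclic, full, guarded, linear and sticky rules. We obtain the corresponding classification for $\mathrm{IAR}^\infty$. We also extend their FO-rewritability results for IAR itself, from acyclic+linear and acyclic+full sets to all acyclic sets of depth at most one.

Section 2 reviews earlier work, and Sections 3 and 4 give the definitions. Section 5 bounds the number of rounds. Sections 6 and 7 treat entailment up to depth two and beyond it, and Section 8 concludes.

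## 2. Related work

Tuple-deletion repairs were studied by Chomicki and Marcinkowski (2005) for denials and inclusion dependencies. They proved that consistent query answering is $\Pi^p_2$-complete for functional and inclusion dependencies, and coNP-complete when the latter are acyclic. Afrati and Kolaitis (2009) and ten Cate, Fontaine and Kolaitis (2012) considered tuple-generating dependencies.

IAR was introduced for description logics by Lembo et al. (2010), and Lukasiewicz et al. (2022) analyse it for existential rules. Those settings are open-world, so a second round changes nothing. Marconi and Rosati (2024) and, for SHACL, Ahmetaj, Merkl and Pichler (2024) study IAR where consistency does not pass to subsets. We know of no earlier study of its iteration.

The nearest idea comes from argumentation. The *ideal extension* of Dung, Mancarella and Toni (2007) is the greatest admissible set contained in all preferred extensions. Dunne (2009) showed that membership in it is in $\Theta^p_2$, and complete under randomized reductions, whereas membership in all preferred extensions is $\Pi^p_2$-complete. Mahmood et al. (2023, 2026) represent repairs as preferred extensions, starting with functional and inclusion dependencies.

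For those constraints, our drop to $\Theta^p_2$ is therefore the counterpart of Dunne's theorem, and Theorem 3 borrows his use of unique satisfiability. Our upper bound uses a different argument, since it also covers recursive full rules, whose conflicts have unbounded size. From depth three on, the intersection may have no greatest consistent subset, and the analogy ends.

## 3. Preliminaries

### 3.1 Databases, dependencies and queries

We use the framework of Marconi and Rosati (2024). A *database* is a finite set of facts. A *query* is a safe Boolean union of conjunctive queries with inequalities (BUCQ$^{\ne}$). Queries are monotone.

A *dependency* is a sentence $\forall\mathbf x\,(\gamma\to q)$. Its *body* $\gamma$ is a conjunction of inequalities and at least one predicate atom, and each variable of $\mathbf x$ occurs in one of these atoms. Its *head* $q$ is a union of conjunctive queries with inequalities whose free variables are in $\mathbf x$. Each existential variable occurs in a predicate atom of its disjunct. Constants are allowed, and we omit universal quantifiers. The nullary predicate $\bot$ occurs in no database and in no body.

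Throughout, $\Sigma$ is a finite set of dependencies. A database is *consistent* if it satisfies $\Sigma$.

A *trigger* over a database $\mathcal D$ is a dependency together with an assignment that makes its body true in $\mathcal D$. The *body* of the trigger is the set of matched facts. Its *witnesses* are the images in $\mathcal D$ of the disjuncts of the instantiated head, under matches that respect the inequalities. A set $X\subseteq\mathcal D$ *satisfies* the trigger if it contains a witness or does not contain the body. Thus $X$ is consistent iff it satisfies all triggers over $\mathcal D$.

### 3.2 Subclasses of dependencies

A dependency is:

- *linear* if its body has one predicate atom;
- *full* if its head has one disjunct and no existential variable;
- *guarded* if some body atom contains all body variables;
- a *denial* if its head is $\bot$;
- an *inclusion dependency* if body and head are single atoms, each without constants or repeated variables.

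Keys and functional dependencies are written as denials. Linear dependencies are preserved by unions of databases, and full dependencies by intersections.

The *marked* variables form the least set such that a body variable $x$ of $\tau\in\Sigma$ is marked whenever one of the following holds:

1. Some predicate atom in the head of $\tau$ omits $x$.
2. There are a head atom $p(\mathbf t)$ of $\tau$ and a body atom $p(\mathbf t')$ in $\Sigma$ such that $\mathbf t'$ has a marked variable at every position where $\mathbf t$ has $x$.

The set $\Sigma$ is *sticky* if no marked variable occurs twice in its body.

The *dependency graph* has an edge from $\tau$ to $\tau'$ if a head predicate of $\tau$ occurs in the body of $\tau'$. The set $\Sigma$ is *acyclic* if this graph is.

**Definition 1 (Alternation depth).** Give each dependency a label consisting of the symbol $\mathsf j$ (join) if it is not linear, followed by the symbol $\mathsf o$ (option) if it is not full. The label of a walk in the dependency graph is the concatenation of the labels of its vertices. The *depth* $d(\tau)$ is the supremum of the lengths of those words

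$$\varepsilon,\ \mathsf j,\ \mathsf{oj},\ \mathsf{joj},\ \mathsf{ojoj},\ \dots$$

that are subsequences of the label of a walk starting at $\tau$. The depth of $\Sigma$ is the maximum depth of its members.

The sets of depth 0 are exactly the linear sets. Full sets have depth at most 1. Sets of linear dependencies and denials have depth at most 2, because denials have no outgoing edges. Acyclic sets have finite depth.

Let $\Sigma_{\le k}=\{\tau\in\Sigma: d(\tau)\le k\}$. Let $P_k$ be the set of predicates that occur in no body outside $\Sigma_{\le k}$.

**Lemma 1.** *For every $k\ge0$:*

*(i) the head predicates of $\Sigma_{\le k}$ are in $P_k$;*

*(ii) every dependency of depth $2k$ is linear;*

*(iii) the head predicates of a non-full dependency in $\Sigma_{\le 2k+1}$ are in $P_{2k}$.*

*Proof.* Depth does not increase along edges, which gives (i). If $\tau$ is not linear, its initial $\mathsf j$ can be prefixed to any alternating word of even length, so $d(\tau)$ is not even. If $\tau$ is not full and has a successor of depth $2k+1$, its $\mathsf o$ can be prefixed to the word of that successor, so $d(\tau)\ge 2k+2$. ∎

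### 3.3 Complexity classes

The class $\Delta^p_{k+1}$ is polynomial time with a $\Sigma^p_k$ oracle. Its subclass $\Theta^p_{k+1}$ allows $O(\log n)$ oracle calls or, equivalently, polynomially many non-adaptive calls (Wagner, 1990; Buss & Hay, 1991).

We use the standard *pair problem*. The input is a list of pairs of instances of a $\Pi^p_k$-complete problem, and the question is whether some pair has a positive first and a negative second component. This problem is $\Theta^p_{k+1}$-hard. Indeed, a machine with non-adaptive $\Sigma^p_k$ calls accepts iff there is a $j$ such that:

- at most $j$ calls are positive, which is a $\Pi^p_k$ condition; and
- there are $j$ positive calls such that the machine accepts when exactly these are answered positively, which is a $\Sigma^p_k$ condition.

A *randomized reduction* runs in polynomial time, always maps negative instances to negative ones, and maps positive instances of size $n$ to positive ones with probability at least $1-2^{-n}$.

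## 4. Iterated repairs and decision problems

A *repair* of $\mathcal D$ is a maximal consistent subset of $\mathcal D$. We write $\mathsf{intRep}_\Sigma(\mathcal D)$ for the intersection of all repairs.

**Definition 2 ($\mathrm{IAR}^\infty$-entailment).** Let $\mathcal D_0=\mathcal D$. *Round* $n\ge1$ computes $\mathcal D_n=\mathsf{intRep}_\Sigma(\mathcal D_{n-1})$. The *limit* is $\mathcal D_\infty=\bigcap_n\mathcal D_n$. A query is *IAR-entailed* if it holds in $\mathcal D_1$, and *$\mathrm{IAR}^\infty$-entailed* if it holds in $\mathcal D_\infty$.

When the query is a fact, the problem is called *instance checking*.

**Proposition 1.** *The limit is reached within $|\mathcal D|$ rounds, is consistent, and is contained in every repair of every $\mathcal D_n$.*

*Proof.* A consistent database is its own only repair, and the repairs of an inconsistent one are proper subsets of it. Moreover, $\mathcal D_\infty\subseteq\mathcal D_{n+1}$. ∎

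We rely on the following known bounds.

**Proposition 2** (Marconi & Rosati, 2024). *IAR-entailment is $\Pi^p_2$-complete for arbitrary sets, coNP-complete for acyclic sets and for full sets, and PTIME-complete for linear sets.*

## 5. Convergence

Fix a database $\mathcal D$. For a set $\Gamma$ of triggers over $\mathcal D$, let $F(\Gamma)$ be the set of facts of $\mathcal D$ that occur in the body of no trigger outside $\Gamma$. Call $\Gamma$ *closed* if all witnesses of its members are contained in $F(\Gamma)$. The next lemma shows that closed sets stay satisfied, and gives a way to enlarge them.

**Lemma 2.** *Let $\Gamma\subseteq\Gamma'$ be closed, and suppose that $\mathcal D_n$ satisfies $\Gamma$.*

*(i) Every repair of $\mathcal D_n$ contains $\mathcal D_n\cap F(\Gamma)$, and $\mathcal D_{n+1}$ satisfies $\Gamma$.*

*(ii) Suppose also that each trigger of $\Gamma'\setminus\Gamma$ with body in $\mathcal D_n$ has at most one body fact outside $\mathcal D_{n+1}$. Then all repairs of $\mathcal D_n$ agree on $F(\Gamma')$, and $\mathcal D_{n+1}$ satisfies every trigger whose witnesses are all contained in $F(\Gamma')$.*

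*Proof.* (i) Let $R$ be a repair of $\mathcal D_n$, and consider a trigger with body in $R\cup(\mathcal D_n\cap F(\Gamma))$. If the trigger is outside $\Gamma$, its body is in $R$, and so is a witness. Otherwise it has a witness in $\mathcal D_n$, which lies in $F(\Gamma)$. So the union is consistent, and equals $R$ by maximality. In particular, all witnesses in $\mathcal D_n$ of triggers in $\Gamma$ survive in $\mathcal D_{n+1}$.

(ii) Let $R,R'$ be repairs of $\mathcal D_n$, and consider a trigger with body in $R\cup(R'\cap F(\Gamma'))$.

- If it is outside $\Gamma'$, its body is in $R$, and so is a witness.
- If it is in $\Gamma$, it has a witness in $R$ by (i).
- Otherwise, all its body facts but at most one lie in $R\cap R'$. Its body is therefore in $R$ or in $R'$, and it has a witness in $R$ or in $R'\cap F(\Gamma')$.

So the union is consistent, and $R'\cap F(\Gamma')\subseteq R$. By symmetry, all repairs agree on $F(\Gamma')$. Finally, a trigger with body in $\mathcal D_{n+1}$ has a witness in $R$. If this witness lies in $F(\Gamma')$, it is in every repair. ∎

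**Theorem 1.** *For every $k\ge 0$, the database $\mathcal D_{k+1}$ satisfies $\Sigma_{\le 2k+1}$. Hence, if $\Sigma$ has finite depth $d$, the limit is reached within $\lfloor d/2\rfloor+1$ rounds.*

*Proof.* By induction, $\mathcal D_k$ satisfies $\Sigma_{\le 2k-1}$, which is empty for $k=0$. Let $\Gamma$ and $\Gamma'$ be the sets of triggers of $\Sigma_{\le 2k-1}$ and $\Sigma_{\le 2k}$. By Lemma 1, both are closed, and the triggers in $\Gamma'\setminus\Gamma$ have one body fact.

Lemma 2(ii) shows that $\mathcal D_{k+1}$ satisfies every dependency whose head predicates are in $P_{2k}$. By Lemma 1(iii), this covers the non-full members of $\Sigma_{\le 2k+1}$. Full dependencies hold in any intersection of repairs. ∎

**Corollary 1.** *At depth at most 1, $\mathcal D_\infty=\mathcal D_1$. At depth at most 2, $\mathcal D_\infty=\mathcal D_2$, and this is the greatest consistent subset of $\mathcal D_1$.*

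*Proof.* Only the last claim remains to be shown. Apply Lemma 2(ii) with $n=1$, with $\Gamma$ the triggers of $\Sigma_{\le1}$, and with $\Gamma'$ all triggers. It follows that $\mathcal D_1$ has only one repair. ∎

**Example 2.** Consider the dependencies

$$W_1(0)\wedge W_1(1)\to\bot,\qquad W_r(0)\wedge W_r(1)\to\exists v\,W_{r-1}(v)\quad(1<r\le n),$$

and the database of all facts $W_r(0),W_r(1)$. The depth is $2n-1$. Round $r$ deletes exactly the two $W_r$-facts, so $n$ rounds are needed. Adding a fact $G$ and the dependency $G\to\exists v\,W_n(v)$ gives depth $2n$ and $n+1$ rounds. Theorem 1 is therefore tight, even for acyclic+guarded+sticky sets. For $n=2$ and without $G$, the depth is 3 and $\mathcal D_1$ has no greatest consistent subset. ▽

Section 7 shows that neither guardedness nor stickiness bounds the number of rounds. Together they do.

**Theorem 2.** *For every guarded+sticky set $\Sigma$, the limit is reached within a number of rounds that depends only on $\Sigma$.*

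*Proof.* Let $a$ be the maximum arity and $C_\Sigma$ the set of constants of $\Sigma$. Let $K$ be the number of facts that can be formed from the predicates of $\Sigma$ and $a+|C_\Sigma|$ constants.

For a trigger $t$, let $J(t)$ be the set of values of its unmarked variables, excluding those in $C_\Sigma$. By guardedness, $|J(t)|\le a$. A variable of a body atom other than the guard occurs twice in the body, so it is unmarked. Hence all body facts of $t$ but at most one use only constants from $J(t)\cup C_\Sigma$.

Suppose that a fact in a witness of $t$ belongs to the body of $t'$. We claim that $J(t)\subseteq J(t')$. The fact instantiates a head atom $p(\mathbf t)$ of $t$ and a body atom $p(\mathbf t')$ of $t'$. An unmarked variable $x$ of $t$ occurs in $\mathbf t$, and at one of its positions $\mathbf t'$ has a constant or an unmarked variable. So the value of $x$ is in $C_\Sigma\cup J(t')$, as claimed.

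Consequently, $\Gamma_j=\{t:|J(t)|\ge j\}$ is closed. For each set $J$ of size $j$, so is $\Gamma_J=\Gamma_{j+1}\cup\{t:J(t)=J\}$.

Suppose that $\mathcal D_n$ satisfies $\Gamma_{j+1}$. By Lemma 2(i), so do all later databases. Fix $J$ of size $j$. One of the next $K+1$ rounds deletes no fact over $J\cup C_\Sigma$. Lemma 2(ii) applies to that round with $\Gamma'=\Gamma_J$, so $\Gamma_J$ becomes satisfied. By Lemma 2(i), it remains so. As $J$ was arbitrary, $\mathcal D_{n+K+1}$ satisfies $\Gamma_j$.

Since $\Gamma_{a+1}$ is empty and $\Gamma_0$ contains all triggers, $(a+1)(K+1)$ rounds suffice. ∎

## 6. BUCQ$^{\ne}$ entailment at depth at most two

### Lower bounds

Most of our reductions pass through a propositional format. A *clause system* has a finite set of *letters* and clauses

$$a\wedge b\to h_1\vee\dots\vee h_k\qquad(k\ge0).$$

We allow $a=b$, and then write $a\to h_1\vee\dots\vee h_k$. A *model* is a set of letters that satisfies all clauses. Rounds and the limit are defined as for databases, starting from the set of all letters.

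A system is *keyed* if its letters are pairs $(x,v)$ with $v\in\{0,1\}$, and its clauses with $a\ne b$ are exactly the conflicts $(x,0)\wedge(x,1)\to\bot$ between its letters.

To encode a system, first add the tautology $a\to a$ for every letter $a$. Write $a_c,b_c$ for the body letters of a clause $c$. Arrange the clauses with the same $a_c$ in a cycle, and let $c^+$ be the successor of $c$. The database contains:

- $T(a)$, for every letter $a$;
- $\mathit{Cl}(c,c^+,a_c,b_c)$, for every clause $c$;
- $O(c,b_c,h)$, for every letter $h$ in the head of $c$.

We use three sets of dependencies. All of them contain the inclusion dependencies

$$
\begin{aligned}
&T(x)\to\exists c,d,y\ \mathit{Cl}(c,d,x,y), && \mathit{Cl}(c,d,x,y)\to T(x),\\
&\mathit{Cl}(c,d,x,y)\to\exists e,y'\ \mathit{Cl}(d,e,x,y'), && O(c,y,z)\to T(z).
\end{aligned}
$$

- The guarded set $\Sigma_G$ adds $\mathit{Cl}(c,d,x,y)\wedge T(y)\to\exists z\,O(c,y,z)$.
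- The set $\Sigma_S$ adds $\mathit{Cl}(c,d,x,y)\wedge T(y')\to\exists z\,O(c,y',z)$. It is sticky, since no body repeats a variable. Its database also contains $O(c,b,b)$ for all clauses $c$ and letters $b\ne b_c$.
- The set $\Sigma_K$ is used for keyed systems. Each argument that holds a letter is split into two arguments. The conflicts are not encoded as facts. We add $\mathit{Cl}(c,d,x,y)\to\exists z\,O(c,y,z)$ and declare the first argument of $T$ a key. Thus $\Sigma_K$ consists of five inclusion dependencies and one key.

For a set $M$ of letters, let $\mathcal D[M]$ consist of the facts of the forms $T(a)$, $\mathit{Cl}(\cdot,\cdot,a,\cdot)$ and $O(\cdot,\cdot,a)$ with $a\in M$.

**Lemma 3.** *In each encoding, a letter $a$ survives $n$ rounds iff the fact $T(a)$ does.*

*Proof.* If $M$ is a model, then $\mathcal D[M]$ satisfies each dependency by inspection.

Conversely, let $X$ be a consistent subset of the database, and put $M=\{a:T(a)\in X\}$. The common dependencies give $X\subseteq\mathcal D[M]$. They also force $X$ to contain the whole cycle of $\mathit{Cl}$-facts of each $a\in M$. If an encoded clause $c$ has $a_c,b_c\in M$, then $X$ contains some $O(c,b_c,h)$, so a head letter $h$ of $c$ is in $M$. For $\Sigma_K$, the key enforces the conflicts. Thus $M$ is a model.

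The repairs of any $\mathcal D[M_0]$ are therefore the sets $\mathcal D[M]$ with $M$ a maximal model inside $M_0$. The lemma follows because $M\mapsto\mathcal D[M]$ commutes with intersections. ∎

Let $\Phi=\forall\mathbf x\,\exists\mathbf y\,\varphi$, with $\varphi$ in CNF. The *test* for $\Phi$ adapts the $\Pi^p_2$-hardness construction of Chomicki and Marcinkowski (2005). Its letters are the literals over $\mathbf x,\mathbf y$ and a letter $f$. Its clauses are:

- $\ell\wedge\bar\ell\to\bot$, for complementary literals $\ell,\bar\ell$;
- $\ell\to f$, for each literal $\ell$ over $\mathbf y$;
- $f\to\kappa$, for each clause $\kappa$ of $\varphi$.

Up to renaming, this system is keyed.

**Lemma 4.** *The letter $f$ belongs to all maximal models of the test iff $\Phi$ is true.*

*Proof.* Every maximal model contains a total assignment to $\mathbf x$, and a model without $f$ contains only literals over $\mathbf x$. A total assignment to $\mathbf x$ is itself a model. It is properly contained in a model iff it extends to an assignment that satisfies $\varphi$. ∎

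The next proposition is essentially due to Chomicki and Marcinkowski (2005). We record the constructions because Section 7 uses them.

**Proposition 3.** *IAR instance checking is $\Pi^p_2$-hard for $\Sigma_K$, and coNP-hard for an acyclic set consisting of inclusion dependencies and one key.*

*Proof.* The first claim follows from Lemmas 3 and 4. For the second, declare the first argument of a binary predicate $V$ a key, and take

$$
\begin{aligned}
&Q(u)\to\exists x_1,v_1,x_2,v_2,x_3,v_3\ N(u,x_1,v_1,x_2,v_2,x_3,v_3),\\
&N(u,x_1,v_1,x_2,v_2,x_3,v_3)\to V(x_k,v_k)\qquad(k=1,2,3).
\end{aligned}
$$

Given a 3-DNF formula, the database contains $Q(0)$, the facts $V(x,0),V(x,1)$ for each variable $x$, and a fact $N(0,\dots)$ listing the literals of each term. A repair consists of a total assignment, the terms that it satisfies, and $Q(0)$ if there is such a term. So $Q(0)\in\mathcal D_1$ iff the formula is a tautology. ∎

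In the last construction, $Q(0)$ has no witness left in $\mathcal D_1$. It is absent from $\mathcal D_2$ whatever the formula is, so the second round erases the hard information. With cyclic dependencies, some hardness remains.

**Theorem 3.** *$\mathrm{IAR}^\infty$ instance checking for $\Sigma_K$ is coNP-hard, and it is $\Theta^p_2$-hard under randomized reductions.*

*Proof.* For a CNF $\varphi(\mathbf y)$, add all clauses $y\vee\bar y$ and take the test for $\exists\mathbf y\,\varphi$, with distinguished letter $f_\varphi$. Its nonempty models are the satisfying assignments, each together with $f_\varphi$. By Corollary 1 and Lemma 3, $f_\varphi$ is in the limit iff $\varphi$ has exactly one satisfying assignment.

For a fresh variable $z$, let $\varphi'$ have the clauses $z\vee\kappa$ for $\kappa$ in $\varphi$, and $\bar z\vee y$ for $y$ in $\mathbf y$. It has one more satisfying assignment than $\varphi$. So $f_{\varphi'}$ is in the limit iff $\varphi$ is unsatisfiable, which proves coNP-hardness.

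Now take pairs $(\varphi_i,\psi_i)$ of CNFs, and ask whether some $\varphi_i$ is unsatisfiable while $\psi_i$ is satisfiable. By Valiant and Vazirani (1986), we can compute in randomized polynomial time CNFs $\psi_{i1},\dots,\psi_{im}$ with two properties. If $\psi_i$ is unsatisfiable, so are all of them. Otherwise, with probability at least $1-2^{-n}$, one of them has exactly one satisfying assignment.

Take disjoint tests for all $\varphi_i'$ and $\psi_{ik}$, and add letters $g,g_i$ with clauses

$$g\to\bigvee_i g_i,\qquad g_i\to f_{\varphi_i'},\qquad g_i\to\bigvee_k f_{\psi_{ik}}.$$

Suppose that $\varphi_i'$ and $\psi_{ik}$ both have exactly one satisfying assignment. The nonempty models of their tests, together with $g$ and $g_i$, form a model whose union with any model is again a model. It lies in all maximal models, so $g$ is in the limit by Corollary 1.

Conversely, if $g$ is in the limit, then the limit contains satisfying assignments of $\varphi_i'$ and $\psi_{ik}$ for some $i,k$. These lie in all maximal models, so they are unique. This gives the required reduction from the pair problem. ∎

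### Upper bounds

Let $\Sigma$ have depth at most 2, and put $\Lambda=\Sigma\setminus\Sigma_{\le1}$. By Lemma 1, both $\Lambda$ and $\Sigma_{\le0}$ are linear. Our aim is to describe $\mathcal D_2$ without computing $\mathcal D_1$.

Call $X\subseteq\mathcal D$ *supported* if it satisfies $\Lambda$. Call it *viable* if it is contained in a subset of $\mathcal D$ that satisfies $\Sigma_{\le1}$. In the terminology of Marconi and Rosati, viability is recoverability with respect to $\Sigma_{\le1}$. Unions of supported sets are supported, and subsets of viable sets are viable.

Let $L$ be the greatest set of $P_0$-facts of $\mathcal D$ that satisfies $\Sigma_{\le0}$. It is computed by repeatedly deleting the facts that have an unsatisfied trigger. Let $\mathrm{cl}(X)$ be obtained from $X\cup L$ by adding the head atoms of the full dependencies of $\Sigma_{\le1}$ whenever their bodies hold, until nothing changes.

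**Lemma 5.** *Let $\Sigma$ have depth at most 2, and let $X\subseteq\mathcal D$.*

*(i) $X$ is viable iff $\mathrm{cl}(X)$ is contained in $\mathcal D$ and satisfies $\Sigma_{\le1}$. In particular, viability is in PTIME.*

*(ii) If $X$ is supported and viable, it is contained in a repair of $\mathcal D$.*

*(iii) If $X$ is supported, then $X\subseteq\mathcal D_\infty$ iff $X\cup C$ is viable for every consistent $C\subseteq\mathcal D$.*

*Proof.* (i) The "if" direction is immediate. For the converse, let $X\subseteq Y\subseteq\mathcal D$, where $Y$ satisfies $\Sigma_{\le1}$. By Lemma 1(i), the $P_0$-facts of $Y$ satisfy $\Sigma_{\le0}$, so they belong to $L$.

The set $Y\cup L$ satisfies $\Sigma_{\le1}$, because $\Sigma_{\le0}$ is linear and no other body mentions $P_0$. Hence $\mathrm{cl}(X)\subseteq Y\cup L\subseteq\mathcal D$.

A trigger of $\Sigma_{\le1}$ with body in $\mathrm{cl}(X)$ therefore has a witness in $Y\cup L$. If its dependency is full, the witness is in $\mathrm{cl}(X)$ by construction. Otherwise the witness consists of $P_0$-facts by Lemma 1(iii), so it is in $L$.

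(ii) The set $\mathrm{cl}(X)\setminus X$ consists of $P_1$-facts, and no body of $\Lambda$ mentions $P_1$. So $\mathrm{cl}(X)$ is supported, and by (i) it is a consistent subset of $\mathcal D$.

(iii) If $X\subseteq\mathcal D_\infty$, then any repair that contains $C$ contains $X\cup C$.

Conversely, assume the condition, and let $R$ be a repair of $\mathcal D$. The set $X\cup R$ is supported and viable, so $X\subseteq R$ by (ii) and maximality. Thus $X\subseteq\mathcal D_1$.

Add to $X$ all $P_1$-facts of $\mathcal D_1$. The result is still supported. It also satisfies $\Sigma_{\le1}$, because $\mathcal D_1$ does by Theorem 1, and all the relevant witnesses consist of $P_1$-facts. So $X$ lies in a consistent subset of $\mathcal D_1$, and Corollary 1 gives $X\subseteq\mathcal D_\infty$. ∎

**Theorem 4.** *If $\Sigma$ is acyclic and has depth at most 2, then $\mathcal D_\infty$ is definable in $\mathcal D$ by FO formulas computable from $\Sigma$. Hence $\mathrm{IAR}^\infty$-entailment is FO-rewritable and in $\mathrm{AC}^0$.*

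*Proof.* Acyclicity gives constants $s$ and $k$, computable from $\Sigma$, with the following properties.

(a) *Each fact of a supported set belongs to a supported subset of size at most $s$.* Start from the fact, choose within the set one witness for each of its $\Lambda$-triggers, and repeat for the chosen facts. The resulting tree has bounded branching and depth at most $|\Sigma|$.

(b) *Each non-viable set $X\subseteq\mathcal D$ has a non-viable subset of size at most $k$.* By Lemma 5(i), $\mathrm{cl}(X)$ contains a fact outside $\mathcal D$, or the body of a trigger of $\Sigma_{\le1}$ but none of its witnesses. Each fact of $\mathrm{cl}(X)$ has a derivation of depth at most $|\Sigma|$. So the offending fact or body is already in $\mathrm{cl}(X')$ for some $X'\subseteq X$ of bounded size. Since $\mathrm{cl}(X')\subseteq\mathrm{cl}(X)$, the set $X'$ is not viable.

We claim that a fact $\alpha$ is in $\mathcal D_\infty$ iff the following holds:

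> (∗) There is a supported set $S\ni\alpha$ with $|S|\le s$ such that $S\cup X$ is viable for every supported and viable set $X$ with $|X|\le sk$.

If $\alpha\in\mathcal D_\infty$, choose $S\subseteq\mathcal D_\infty$ by (a). By Lemma 5(ii), each $X$ in (∗) lies in a repair, and this repair contains $S$.

Conversely, let $S$ satisfy (∗), and suppose that $S\cup C$ is not viable for some consistent $C$. By (b), it has a non-viable subset $V$ with $|V|\le k$. By (a), there is a supported $X$ with $V\cap C\subseteq X\subseteq C$ and $|X|\le sk$. Then $X$ is viable but $S\cup X\supseteq V$ is not, contrary to (∗). Lemma 5(iii) now gives $S\subseteq\mathcal D_\infty$.

It remains to express (∗). A quantifier over sets of boundedly many facts is a finite disjunction or conjunction of FO quantifiers, and being supported is an FO condition. By acyclicity, the computations of $L$ and of $\mathrm{cl}$ each stop after $|\Sigma|$ passes, so both unfold into FO formulas. Lemma 5(i) then expresses viability. ∎

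**Corollary 2.** *$\mathrm{IAR}^\infty$-entailment is FO-rewritable for denials together with any acyclic set of linear dependencies. IAR-entailment is FO-rewritable for every acyclic set of depth at most 1.*

**Example 3.** For the dependencies of Example 1, the limit keeps all $\mathit{Staff}$-facts, and its other relations are

$$
\begin{aligned}
\mathit{Dept}^\infty(d,m)&\equiv \mathit{Dept}(d,m)\wedge \mathit{Staff}(m)\wedge\forall m'\,\big(\mathit{Dept}(d,m')\wedge \mathit{Staff}(m')\to m'=m\big),\\
\mathit{Emp}^\infty(e,d)&\equiv \mathit{Emp}(e,d)\wedge\exists m\,\mathit{Dept}^\infty(d,m).
\end{aligned}
$$

Tom is kept, because the fact that conflicts with his department is in no repair. Deleting all conflicting facts and cascading the deletions would lose him. ▽

Without acyclicity, both (a) and (b) fail. We then find the limit by looking for a longest sequence of refuted candidates.

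**Theorem 5.** *$\mathrm{IAR}^\infty$-entailment is in $\Theta^p_2$ at depth at most 2, and in coNP at depth at most 1.*

*Proof.* A *descent* of length $k$ consists of supported sets $S_0,\dots,S_k$ and consistent sets $C_1,\dots,C_k$, all contained in $\mathcal D$, such that for $1\le j\le k$,

$$S_j\subseteq S_{j-1}\cap C_j\qquad\text{and}\qquad S_{j-1}\cup C_j\text{ is not viable.}$$

Since $C_j$ is viable, $S_{j-1}\not\subseteq C_j$. So the sets $S_j$ strictly decrease, and $k\le|\mathcal D|$. A descent of length 0 exists, and descents can be verified in polynomial time by Lemma 5(i). Binary search therefore finds the maximum length $k^*$ with $O(\log|\mathcal D|)$ calls to an NP oracle.

Every descent of length $k^*$ ends in a subset of $\mathcal D_\infty$. Otherwise Lemma 5(iii) gives a consistent $C$ such that $S_{k^*}\cup C$ is not viable, and we can extend the descent with $C_{k^*+1}=C$ and $S_{k^*+1}=\emptyset$.

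Some descent of length $k^*$ ends in $\mathcal D_\infty$ itself. Take any descent of that length, replace each $C_j$ by a repair containing it, and replace each $S_j$ by $S_j\cup\mathcal D_\infty$. The new sets $S_j$ are supported. The inclusions persist because every repair contains $\mathcal D_\infty$, and non-viability passes to supersets.

By monotonicity, a query holds in $\mathcal D_\infty$ iff it holds in the last set of some descent of length $k^*$. This takes one more NP call.

At depth at most 1, we have $\Sigma=\Sigma_{\le1}$ and $\mathcal D_\infty=\mathcal D_1$. A consistent set $R$ is a repair iff no $R\cup\{\alpha\}$ with $\alpha\in\mathcal D\setminus R$ is viable, which can be checked in polynomial time. Non-entailment is certified by at most $|\mathcal D|+1$ repairs whose intersection falsifies the query. ∎

## 7. BUCQ$^{\ne}$ entailment beyond depth two

### Lower bounds

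At depth three, the outcome of the first round can be recorded in facts that need no support. The second round can then negate it.

**Theorem 6.** *$\mathrm{IAR}^\infty$-entailment of a query with one atom is $\Theta^p_2$-hard for an acyclic+guarded+sticky set of depth 3, and $\Theta^p_3$-hard for a guarded+sticky set of depth 3. The same bounds hold for instance checking at depth 4.*

*Proof.* Start from the acyclic set of Proposition 3 for the first bound, and from $\Sigma_K$ for the second. In both reductions, the key is on a binary predicate $p$ whose second argument takes only the values 0 and 1. Replace the key by $p(x,0)\wedge p(x,1)\to U'(x)$. Our databases have no $U'$-facts, so the repairs do not change.

Take two copies of the resulting set over disjoint predicates, and add the same variable $i$ as a new first argument of every atom. Write $Q^A(i)$ and $Q^B(i)$ for the indexed copies of the fact tested in Proposition 3. Add

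$$
\begin{aligned}
&E(i,0)\wedge E(i,1)\to U(i), && W(i,0)\wedge W(i,1)\to U(i),\\
&A(i)\wedge E(i,0)\to Q^A(i), && B(i)\wedge E(i,0)\to Q^B(i),\\
&A(i)\wedge B(i)\to\exists v\,W(i,v).
\end{aligned}
$$

The set is guarded and has depth 3, and in the first case it is acyclic. The variable $i$ is never marked, since it is the first argument of every atom. The only other repeated body variable is $x$ in the replaced key. It is unmarked because it occurs in the head and $U'$ occurs in no body. So the set is sticky.

Take an instance of the pair problem. For the $i$-th pair, put the databases that Proposition 3 associates with its two components into the two copies, with index $i$. Add the facts $A(i)$, $B(i)$, $E(i,0)$, $E(i,1)$, $W(i,0)$ and $W(i,1)$.

*First round.* Call $W$ and the predicates of the two copies *lower*. A dependency with a lower predicate in its body does not mention $A$, $B$ or $E$. So the lower part of a repair is a repair of the lower part of the database. In particular, it contains one fact $W(i,v)$ for each $i$.

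If $Q^A(i)$ is in all lower repairs, then $A(i)$ can be added to every repair, so $A(i)\in\mathcal D_1$. Otherwise, take a lower repair $R$ without $Q^A(i)$. The consistent set $R\cup\{E(i,0)\}$ extends to a repair whose lower part is $R$, and this repair omits $A(i)$.

Thus $A(i)\in\mathcal D_1$ iff the first component of the $i$-th pair is positive. Likewise, $B(i)\in\mathcal D_1$ iff the second is. No $E$-fact or $W$-fact is in $\mathcal D_1$, since each conflicts with a fact that is consistent on its own.

*Later rounds.* Only the last dependency can now apply to $A(i)$ or $B(i)$, and it has no witness. If $B(i)\notin\mathcal D_1$, no later round deletes $A(i)$. If $B(i)\in\mathcal D_1$, then $\{B(i)\}$ extends to a repair of $\mathcal D_1$ that omits $A(i)$. Hence $\exists i\,A(i)$ holds in the limit iff the instance of the pair problem is positive.

For instance checking, add a fresh fact $G$ and the dependency $G\to\exists i\,A(i)$. This preserves acyclicity, guardedness and stickiness, and raises the depth to 4. As $G$ occurs in no head, the rounds are unchanged on the other facts. If the limit contains some $A(i)$, then so does every repair in every round, and $G$ is never deleted. Otherwise $G$ is not in the limit, since the limit is consistent. ∎

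At infinite depth, the construction of Example 2 becomes a clock whose length depends on the data. We use it to schedule adaptive oracle calls.

**Theorem 7.** *$\mathrm{IAR}^\infty$ instance checking is $\Delta^p_3$-hard for the guarded set $\Sigma_G$ and for the sticky set $\Sigma_S$.*

*Proof.* Consider formulas $\Phi_t(z_1,\dots,z_{t-1})=\forall\mathbf x_t\,\exists\mathbf y_t\,\varphi_t$ for $1\le t\le n$, with $\varphi_t$ in CNF. Let $b_t$ be the truth value of $\Phi_t(b_1,\dots,b_{t-1})$. Deciding $b_n$ is $\Delta^p_3$-hard. Indeed, for a machine making $n-1$ calls to a $\Pi^p_2$ oracle, the Cook–Levin construction lets $\Phi_t$ say that the $t$-th call, computed from the earlier answers, is positive. The formula $\Phi_n$ expresses acceptance.

By Lemma 3, it suffices to build a clause system whose limit contains a letter $z_n$ iff $b_n=1$.

*The clock.* Take letters $w_r^0,w_r^1$ for $1\le r\le 2n$. To *schedule* a clause for round $r>1$, add $w_{r-1}^0\vee w_{r-1}^1$ to its head. A clause scheduled for round 1 is left unchanged. Schedule $w_r^0\wedge w_r^1\to\bot$ for round $r$.

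Clock letters occur in no other body, so the clock part of a maximal model is a maximal model of the clock. By induction, round $r\le2n$ starts with exactly the clock letters of index at least $r$. Its maximal models contain one of $w_r^0,w_r^1$, both choices being possible, and all later clock letters.

In round $r$, therefore, clauses scheduled for later rounds hold automatically. The other clauses, which we call *due*, act with their original heads. The non-clock parts of the maximal models are exactly the maximal models of the due non-clock clauses on the remaining letters. In particular, a letter can be deleted only if it is in the body of a due clause whose body letters are all present.

*The stages.* Stage $t$ has letters $z_t,\bar z_t,z_t',u_t,u_t'$ and its own copy of the test for $\Phi_t$, with distinguished letter $f_t$. A literal of $\varphi_t$ over $z_j$, with $j<t$, is represented by the letter $z_j$ or $\bar z_j$ of stage $j$. Within the test, these letters occur only in heads. Schedule for round $2t-1$ the clauses of the test and

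$$u_t\wedge u_t'\to\bot,\qquad z_t\wedge u_t\to f_t,\qquad z_t'\wedge u_t\to f_t .$$

Schedule $z_t'\wedge\bar z_t\to\bot$ for round $2t$.

We show by induction that, after round $2t$ and after every later round, $z_t$ is present iff $b_t=1$, and $\bar z_t$ is present iff $b_t=0$.

When round $2t-1$ starts, all letters of stage $t$ are present. The remaining letters $z_j,\bar z_j$ with $j<t$ describe $b_1,\dots,b_{t-1}$ and belong to all maximal models. The test's own letters occur in no body outside the test. So the test part of a maximal model is a maximal model of the test for $\Phi_t(b_1,\dots,b_{t-1})$.

If $b_t=1$, then every maximal model contains $f_t$ by Lemma 4, and hence contains $z_t$ and $z_t'$. If $b_t=0$, take a maximal model of the test without $f_t$, and add $u_t$ and the remaining letters $z_j,\bar z_j$ with $j<t$. This set satisfies the due clauses. A maximal model containing it has the same test part, so it omits $z_t$ and $z_t'$.

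Thus $z_t$ and $z_t'$ survive round $2t-1$ iff $b_t=1$. The same round deletes $u_t$, because $\{u_t'\}$ is a model. After that, nothing can delete $z_t$.

If $z_t'$ is present in round $2t$, then $\{z_t'\}$ is a model, so $\bar z_t$ is deleted. If $z_t'$ is absent, then $\bar z_t$ is never deleted. This completes the induction. ∎

The clock alone shows that the number of rounds is unbounded for both sets. For $\Sigma_G$, its encoding has $O(n)$ facts, so the bound of Proposition 1 is tight up to a constant factor.

### Upper bounds

**Theorem 8.** *$\mathrm{IAR}^\infty$-entailment is:*

*(i) in $\Delta^p_3$ for arbitrary sets;*

*(ii) in $\Theta^p_3$ for sets of finite depth and for guarded+sticky sets;*

*(iii) in $\Theta^p_2$ for acyclic sets.*

*Proof.* By Proposition 2, a round can be computed with at most $|\mathcal D|$ calls to a $\Sigma^p_2$ oracle. Proposition 1 then gives (i).

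For (ii) and (iii), Theorems 1 and 2 bound the number of rounds by a constant $k$. We use the usual counting argument for constantly many rounds of parallel calls (cf. Buss & Hay, 1991).

Call a sequence $\mathcal D=J_0\supseteq J_1\supseteq\dots\supseteq J_k$ *justified* if $J_{r+1}\supseteq\mathsf{intRep}_\Sigma(J_r)$ for all $r<k$. By Proposition 2, this property is in $\Sigma^p_2$, and in NP for acyclic sets. The sequence $\mathcal D_0,\dots,\mathcal D_k$ is justified. Any other justified sequence has a strictly larger set at the first index where it differs.

The true sequence is therefore the only justified one whose vector $(|J_1|,\dots,|J_k|)$ is lexicographically least. Binary search finds this vector with $O(k\log|\mathcal D|)$ oracle calls. A last call asks for a justified sequence with this vector such that the query holds in $J_k$. ∎

## 8. Conclusions

With closed predicates, the intersection of the repairs can be inconsistent, and iterating it always restores consistency. We have bounded the length of this process and determined the data complexity of querying its result.

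| Depth | Rounds | IAR, acyclic | $\mathrm{IAR}^\infty$, acyclic | IAR, general | $\mathrm{IAR}^\infty$, general |
|---|---|---|---|---|---|
| $0$ | $1$ | in $\mathrm{AC}^0$ | in $\mathrm{AC}^0$ | PTIME | PTIME |
| $\le1$ | $1$ | in $\mathrm{AC}^0$ | in $\mathrm{AC}^0$ | coNP | coNP |
| $\le2$ | $2$ | coNP | in $\mathrm{AC}^0$ | $\Pi^p_2$ | $\Theta^p_2$ (†) |
| $\le d$, for fixed $d\ge3$ | $\lfloor d/2\rfloor+1$ | coNP | $\Theta^p_2$ | $\Pi^p_2$ | $\Theta^p_3$ |
| unrestricted | linear in the data | n/a | n/a | $\Pi^p_2$ | $\Delta^p_3$ |

*Table 1: Worst-case number of rounds and data complexity of BUCQ$^{\ne}$ entailment, by alternation depth. Complexity entries other than $\mathrm{AC}^0$ denote completeness. For (†), hardness is under randomized reductions.*

| Class | Rounds | IAR | $\mathrm{IAR}^\infty$ |
|---|---|---|---|
| any combination including linear or full | $1$ | see Marconi and Rosati (2024) | same as IAR |
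| acyclic, optionally guarded and/or sticky | constant | coNP | $\Theta^p_2$ |
| guarded+sticky | constant | $\Pi^p_2$ | $\Theta^p_3$ |
| guarded; sticky; arbitrary | unbounded | $\Pi^p_2$ | $\Delta^p_3$ |

*Table 2: Results for the combinations of the five standard classes. The completeness results hold for both BUCQ$^{\ne}$ entailment and instance checking.*

The IAR column of Table 2 and the first row of Table 1 are due to Marconi and Rosati (2024). The other IAR entries follow from their results and those of Chomicki and Marcinkowski (2005), except for the upper bounds at depth one, which are proved here.

Theorem 4 is the most directly usable result. For a schema with arbitrary denials and acyclic inclusion dependencies, non-recursive SQL views can define the greatest consistent database contained in all repairs. This holds even for schemas where membership in all repairs is coNP-hard.

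We leave open whether the entry (†) is complete under deterministic reductions. We have also considered data complexity only. The rewritings of Theorem 4 can be very large, and their optimal size remains to be determined.
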